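\documentclass[a4paper]{llncs}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\alph*)}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\id}{\mathsf{U}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\psup}{\textsf{SUP}}
\newcommand{\esup}{\textsf{E-SUP}}
\newcommand{\rsup}{\textsf{R-SUP}}

\title{Lower bounds for scheduling with cardinality dependent unavailability periods and eligibility constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on parallel machines that must stop for $\id$ time units after every $k$ jobs. Jaykrishnan and Levin gave an EPTAS for identical machines. We ask what can be guaranteed when each job is eligible for only some of the machines. For integer data with largest job size $\pmax\geq 1$, known rounding methods give a makespan of at most $\opt+\id+\pmax-1$. We prove that, unless P=NP, this additive error cannot be reduced for any fixed positive $k$, $\id$, and $\pmax$. For every sufficiently large constant $k$, we also prove that achieving a ratio below $5/2$ is NP-hard. This bound is tight for sizes in $\{0,1,2\}$, and it exceeds the ratio of $2$ that is achievable without downtimes or with a hard cardinality bound. On unrelated machines a ratio of $3$ is achievable, and we show that the configuration linear program has an integrality gap of exactly $3$.
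\end{abstract}

\section{Introduction}
Machines are often serviced after a fixed number of uses, so their downtimes depend on the schedule itself. Jaykrishnan and Levin \cite{JL} showed that on identical machines such downtimes do not change the approximability of makespan minimization. The problem has an efficient polynomial time approximation scheme (EPTAS), and its strong NP-hardness rules out an FPTAS unless P=NP. A natural way to strengthen their result is to allow a more general machine environment. Here we show that once jobs are restricted to subsets of the machines, the downtimes do change the approximability, and in several regimes we find exactly by how much. Throughout, jobs are not preempted.

\subsubsection{Notation.}
All input numbers are rational. For a positive integer $t$ we write $[t]=\{1,\ldots,t\}$. The optimal makespan of the instance under discussion is $\opt$, and its largest finite processing time is $\pmax$.

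\subsubsection{Problem definitions.}
An instance has $n$ jobs, $m$ machines, a positive integer $k$, and a downtime length $\id\geq 0$. Job $j$ has a processing time $p_{ij}\geq 0$ on machine $i$, which may be infinite. If it is finite, then $j$ is \emph{eligible} for $i$. Every job is eligible for some machine, and a job that is eligible for only one machine is a \emph{private} job of that machine. A machine goes down for $\id$ time units after every $k$ jobs, unless it has no jobs left. Hence a machine with $t$ jobs has a total downtime of
$$D(t)=\id\left\lfloor\frac{t-1}{k}\right\rfloor \ \text{ for } t\geq 1, \qquad D(0)=0 .$$
If machine $i$ receives the job set $S$, its \emph{load} is $\sum_{j\in S}p_{ij}+D(|S|)$. We seek an assignment of all jobs that minimizes the \emph{makespan}, that is, the largest load.

We call this problem on unrelated machines \rsup. In its special case \esup, each job $j$ has a \emph{size} $p_j$ and $p_{ij}\in\{p_j,\infty\}$, so the machines are identical apart from eligibility. The problem \psup{} of \cite{JL} is the case of \esup{} in which every job is eligible for every machine. Setting $\id=0$ in \esup{} gives the \emph{restricted assignment problem}. A very large $\id$ acts as a hard bound of $k$ jobs per machine whenever this bound can be met.

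\subsubsection{Definitions of approximation guarantees and of gap problems.}
An algorithm has \emph{ratio} $\rho$ if its makespan is always at most $\rho\cdot\opt$, and \emph{additive error} $\beta$ if its makespan is always at most $\opt+\beta$. It is \emph{NP-hard to distinguish} two cases, called yes and no, if a polynomial time reduction maps satisfiable formulas to instances of the first case and unsatisfiable formulas to instances of the second.

\subsubsection{Related results.}
Problem \psup{} was introduced in \cite{LCL}, which gave exact algorithms. \cite{JL} gave the EPTAS, together with an asymptotic scheme for the bin packing variant, and \cite{CJLZ} had earlier given an EPTAS for hard cardinality bounds. The scheme of \cite{JL} handles small jobs in two steps. It spreads the downtimes over the jobs by adding $\id/k$ to their sizes, which costs at most $\id$ per machine. It then rounds a fractional assignment while respecting cardinalities, which costs at most one job size. On identical machines these steps are applied only where their costs are negligible. Our results show that with eligibility constraints both costs are unavoidable, and that they add up.

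For unrelated machines without downtimes, \cite{LST} gave a ratio of $2$ and proved that a ratio below $3/2$ is NP-hard already for restricted assignment. The recent preprint \cite{Bar} gives a conditional lower bound of $2$ for unrelated machines, which we do not use. \cite{VW} showed that the configuration linear program has an integrality gap of $2$. The ratio of $2$ remains achievable with hard cardinality bounds \cite{ST,SS}. Thus, no lower bound inherited from these special cases can exceed $2$. We are not aware of earlier work on \esup{} or \rsup.

A downtime resembles a fixed charge, and fixed charges are known to bring set cover into scheduling; see \cite{KLS} for machine activation and \cite{JMM} for setup times. The covering instances we use follow the ideas of \cite{LY,Feige}. The gap we need for vertex cover in hypergraphs is of the kind established in \cite{DGKR}.

\subsubsection{Paper outline.}
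Section \ref{sec:alg} derives upper bounds for \rsup{} from known tools: an additive error of $\id+\pmax-1$ for integer data, a ratio of $3$, and a ratio of $5/2$ for processing times in $\{0,1,2\}$. Section \ref{sec:cover} prepares two covering problems. Section \ref{sec:add} proves that, unless P=NP, the additive error is optimal for \esup{} for all fixed positive integers $k$, $\id$, and $\pmax$.

Section \ref{sec:ratio} contains our main result. It gives a reduction that adds a full downtime to any hardness gap for restricted assignment that survives the deletion of a few jobs. As a consequence, for $\pmax\geq 2$ and large constant $k$, the same additive error is unavoidable even when $\id=\opt$. This yields the lower bound of $5/2$, and a lower bound of $2$ even if all jobs are arbitrarily small compared with $\opt$. Section \ref{sec:gap} shows that the configuration linear program for \rsup{} has an integrality gap of $3$. For arbitrary processing times we do not determine the best ratio, which remains between $5/2$ and $3$.

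\section{An approximation algorithm for \rsup}\label{sec:alg}
\paragraph*{Overview.}
We use the modified sizes $p_{ij}+\id/k$ of \cite{JL} in an assignment linear program, and round it by the method of Shmoys and Tardos. The purpose of this section is to fix the guarantees that our lower bounds will match.

\subsection{The linear program and its rounding}
A \emph{fractional assignment} is a vector $x\geq 0$, supported on eligible pairs, with $\sum_i x_{ij}=1$ for every job $j$. We write $N_i=\sum_j x_{ij}$ and $P_i=\sum_j p_{ij}x_{ij}$.

\begin{lemma}[{\cite{ST}; see also \cite[Theorem 2.2]{SS}}]\label{lem:st}
Let $x$ be a fractional assignment such that $p_{ij}\leq\pi$ on its support. In polynomial time one can find an assignment within the support of $x$ that gives each machine $i$ at most $\lceil N_i\rceil$ jobs. If $\pi>0$, the total processing time of these jobs is strictly less than $P_i+\pi$.
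\end{lemma}

For $\pi\geq 0$ and $\kappa\in[n]$, the program $LP(\pi,\kappa)$ minimizes $T$ over all fractional assignments with $x_{ij}=0$ whenever $p_{ij}>\pi$, subject to
$$N_i\leq\kappa,\qquad P_i\leq T,\qquad P_i+\frac{\id}{k}N_i\leq T+\id \qquad\text{for every machine } i .$$
Since $D(t)\geq \id t/k-\id$, the last two constraints hold for every job set of load at most $T$.

\begin{lemma}\label{lem:round}
A feasible solution $(x,T)$ of $LP(\pi,\kappa)$ can be converted in polynomial time into a schedule of makespan at most $T+\pi+\min\{\id,D(\kappa)\}$. If $\pi>0$, the makespan is strictly smaller than this value.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:st}, and suppose that machine $i$ receives $t$ jobs. Their total processing time is at most $P_i+\pi$, with strict inequality if $\pi>0$. As $t\leq\lceil N_i\rceil$, we have $t-1\leq N_i$ and so $D(t)\leq \id N_i/k$. The third constraint now bounds the load by $T+\id+\pi$. As $t\leq\kappa$, the second constraint bounds it by $T+\pi+D(\kappa)$.
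\qed\end{proof}

\subsection{The guarantees}
\begin{theorem}\label{thm:alg}
For \rsup, schedules with the following makespans can be found in polynomial time.
\begin{enumerate}
\item At most $\opt+\min\{\id,\opt\}+\min\{\pmax,\opt\}\leq 3\opt$.
\item At most $\opt+\min\{\id,\opt\}+\pmax-1$, if $\id$ and all finite processing times are integers and $\pmax\geq1$.
\item At most $\frac52\opt$, if all finite processing times are in $\{0,1,2\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an optimal schedule. Let $\pi$ be the largest processing time it uses, and let $\kappa$ be the largest number of jobs it places on a machine. The algorithm tries all of the polynomially many candidates for $(\pi,\kappa)$ and returns the best schedule obtained from Lemma \ref{lem:round}. For the correct pair, the value of $LP(\pi,\kappa)$ is at most $\opt$, and we have $D(\kappa)\leq\opt$ and $\pi\leq\min\{\pmax,\opt\}$. This proves a). Part b) follows from the strict inequality and integrality if $\pi>0$, and from $\pi\leq\pmax-1$ if $\pi=0$.

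For c), we also guess the largest total processing time $P\in\{0,\ldots,2n\}$ of a machine in the optimal schedule, and add the constraints $P_i\leq P$. Note that $\pi\leq P\leq\opt$. After the rounding, each machine has a total processing time of at most $P$ if $\pi\leq1$, and at most $P+1\leq\frac32P$ if $\pi=2$. Its total downtime is at most $D(\kappa)\leq\opt$.
\qed\end{proof}

\section{Two hard covering problems}\label{sec:cover}
\paragraph*{Overview.}
We need a version of set cover in which the sets come in groups, and a version of vertex cover in hypergraphs. The arguments are standard. We include them because our reductions require all degrees to be bounded by constants.

A \emph{label cover} instance consists of a bipartite graph with sides $V$ and $W$, alphabets $\Sigma$ and $\Gamma$, and a map $\varphi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling gives each $v\in V$ a label in $\Sigma$ and each $w\in W$ a label in $\Gamma$. It satisfies $e=(v,w)$ if $\varphi_e$ maps the label of $v$ to the label of $w$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. Parallel repetition of the clause-variable game of 3SAT-5 gives the following.

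\begin{lemma}[{\cite{ALMSS,Raz}; see \cite[Section 2]{Feige}}]\label{lem:raz}
For every $\eta>0$ there is an integer $R$ such that it is NP-hard to distinguish label cover instances of value $1$ from those of value less than $\eta$. This holds for instances in which the graph is regular on each side, the degrees and alphabet sizes are at most $R$, and every $\varphi_e$ is onto.
\end{lemma}

\subsection{Covering with grouped sets}
A \emph{grouped cover} instance has a non-empty ground set $\Omega$, a set $V$ of \emph{groups}, a set $\Sigma$ of labels, and a subset $A(v,a)\subseteq\Omega$ for every $(v,a)\in V\times\Sigma$. It is \emph{$B$-bounded} if $|\Sigma|\leq B$, every $A(v,a)$ has at most $B$ elements, and every element lies in $A(v,a)$ for at least one and at most $B$ pairs $(v,a)$. A \emph{cover} is a choice of lists $\Lambda(v)\subseteq\Sigma$ such that the sets $A(v,a)$ with $a\in\Lambda(v)$ have union $\Omega$.

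\begin{lemma}\label{lem:group}
For every positive integer $L$ and every $\alpha>0$ there is an integer $B$ such that the following cases of a $B$-bounded instance are NP-hard to distinguish.
\begin{description}
\item[Yes:] There is a cover in which every list has exactly one label.
\item[No:] In every cover, fewer than $\alpha|V|$ groups have a list of at most $L$ labels.
\end{description}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:raz} with $\eta=\alpha^2/L^2$, and keep its sets $V$ and $\Sigma$. Create an element $(e,e',Y)$ for every $Y\subseteq\Gamma$ and every ordered pair of edges $e=(v,w)$, $e'=(v',w)$ with a common endpoint in $W$, allowing $e=e'$. Put this element into $A(v,a)$ whenever $\varphi_e(a)\in Y$, and into $A(v',a')$ whenever $\varphi_{e'}(a')\notin Y$. The maps are onto, so each element lies in some set. The instance is $B$-bounded for $B=2R^22^R$.

If a labeling satisfies all edges, then the labels of $v$ and $v'$ are mapped to the same label of $w$. This label is either in $Y$ or not, so $(e,e',Y)$ is covered. Hence the labels of $V$ form the required cover.

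Conversely, let $\Lambda$ be a cover for which $V'=\{v:|\Lambda(v)|\leq L\}$ has at least $\alpha|V|$ members. For edges $e,e'$ as above, the element with $Y=\varphi_{e'}(\Lambda(v'))$ can be covered only through the first rule. Therefore,
\begin{equation}\label{eq:meet}
\varphi_e(\Lambda(v))\cap\varphi_{e'}(\Lambda(v'))\neq\emptyset ,
\end{equation}
and in particular no list is empty. We form a random labeling using independent uniform choices. Each $v$ draws a label from $\Lambda(v)$. Each $w$ draws an incident edge $e'=(v',w)$, draws $a'\in\Lambda(v')$, and takes the label $\varphi_{e'}(a')$.

Let $e=(v,w)$ be a uniformly random edge. Given $w$, the edge $e$ and the edge $e'$ drawn by $w$ are independent and identically distributed. By regularity $\Pr[v\in V']\geq\alpha$, so by convexity $\Pr[v,v'\in V']\geq\alpha^2$. Given such $e$ and $e'$, the edge $e$ is satisfied with probability at least $1/L^2$ by \eqref{eq:meet}. Thus, the value of the label cover instance is at least $\eta$.
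\qed\end{proof}

\subsection{Vertex cover in hypergraphs of bounded degree}
A set of vertices of a hypergraph is a \emph{vertex cover} if it meets every edge, and it is \emph{independent} if it contains no edge.

\begin{lemma}\label{lem:hyper}
For every $\delta>0$ there is an integer $\Delta$ such that the following cases are NP-hard to distinguish for a hypergraph $(X,F)$ with $F\neq\emptyset$, edge sizes in $[\Delta]$, and degrees at most $\Delta$.
\begin{description}
\item[Yes:] There is a vertex cover of at most $\delta|X|$ vertices.
\item[No:] Every independent set has at most $\delta|X|$ vertices.
\end{description}
\end{lemma}
\begin{proof}
Choose an integer $d\geq\max\{2,1/\delta\}$ and then a positive integer $L$ with $(1-1/d)^L\leq\delta/2$. Apply Lemma \ref{lem:group} with $\alpha=\delta/2$. Let $X=V\times[d]^{\Sigma}$, and say that the vertex $(v,z)$ \emph{carries} the pair $(v,a)$ if $z_a=1$.

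For every element $\omega$ we create edges as follows. Select one carrier for each pair $(v,a)$ with $\omega\in A(v,a)$, and let the selected vertices form an edge. We do this for all possible selections. An edge has at most $B$ vertices, an element creates at most $d^{B^2}$ edges, and the sets of one group contain at most $B^2$ elements. So we may take $\Delta=B^2d^{B^2}$.

In the yes case, take the carriers of the pairs used by the cover. They meet every edge and form a $1/d$ fraction of $X$.

In the no case, let $X'$ be independent, and let $\Lambda(v)$ consist of the labels $a$ for which $(v,a)$ has no carrier in $X'$. These lists form a cover, since an uncovered element would create an edge inside $X'$. If $|\Lambda(v)|>L$, then $X'$ contains at most a $(1-1/d)^L$ fraction of the vertices $(v,z)$, because each of them has $z_a\neq1$ for all $a\in\Lambda(v)$. The other groups are fewer than $\delta|V|/2$. Hence $|X'|\leq\delta|X|$.
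\qed\end{proof}

\section{A tight lower bound on the additive error for \esup}\label{sec:add}
\paragraph*{Overview.}
Each set of a grouped cover instance becomes a chain of machines, with one position for each of its elements. A machine makes room for an element by exchanging $c$ of its jobs for jobs that are one unit smaller. The exchanges run along the whole chain and leave $c$ jobs on a machine shared by the group, no matter how many elements are served. A schedule with a smaller error than that of Theorem \ref{thm:alg} may exchange fewer jobs, but it must still move at least one job along every chain it uses. It therefore uses at most $c$ sets per group, and Lemma \ref{lem:group} shows that this is too few.

\subsection{The basic construction}
Fix integers $q\geq0$ and $c\geq1$, and take an instance from Lemma \ref{lem:group} with $L=c$ and $\alpha=1/2$. We use \emph{heavy} jobs of size $q+1$ and \emph{light} jobs of size $q$.

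\subsubsection{Machines and jobs.}
Each group $v$ has a machine called its \emph{hub}. Each pair $(v,a)$ has a \emph{chain} of machines called \emph{stations}, one for every element of $A(v,a)$, in an arbitrary order. The \emph{successor} of a station is the next station of its chain, and the successor of the last station is the hub of $v$.

Each station has $c$ \emph{links}. A link consists of a new machine called a \emph{relay}, a heavy job eligible for the station and the relay, and a light job eligible for the relay and the successor of the station. Finally, each element $\omega$ has a light job, called an \emph{element job}, that is eligible for all stations created for $\omega$. The number of machines satisfies $m\leq|V|(1+B^2(c+1))$.

\subsubsection{Crowded machines.}
The \emph{standard content} of a station is its $c$ heavy jobs, that of a relay is its heavy job, and that of a hub is $c$ light jobs. It has at most $c$ jobs, of total size at most $c(q+1)$. A machine is \emph{crowded} if it holds its standard content and at least one further light job.

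\begin{lemma}\label{lem:yes}
In the yes case all jobs can be assigned so that every machine either is a station holding exactly $c+1$ light jobs and nothing else, or exceeds its standard content neither in the number of jobs nor in total size.
\end{lemma}
\begin{proof}
Take a cover with one label per group. In the chains it does not use, put the heavy job of each link on the station and the light job on the relay. In the chains it uses, put the heavy job on the relay and the light job on the successor. Put each element job on a station of a used chain. Then every relay has one job and every hub has at most $c$ light jobs. A station of an unused chain has its standard content. A station of a used chain has at most $c+1$ jobs, all of them light.
\qed\end{proof}

\begin{lemma}\label{lem:no}
There is a constant $\gamma_0>0$, depending only on $c$, such that in the no case every partial assignment without crowded machines leaves at least $\gamma_0m$ jobs unassigned.
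\end{lemma}
\begin{proof}
Suppose that $h$ jobs are unassigned. Let $\Lambda(v)$ contain $a$ if some station of the chain of $(v,a)$ holds an element job. For every unassigned element job, add one label to one list so as to cover its element. The resulting lists form a cover. Call a group \emph{intact} if its list received no such addition and all jobs of its links are assigned. At most $h$ groups are not intact.

Let $v$ be intact and let $a\in\Lambda(v)$. Some station of the chain of $(v,a)$ holds a light job. This station is not crowded, so one of its heavy jobs is on a relay. That relay is not crowded, so the light job of the same link is on the successor. By induction along the chain, the hub of $v$ holds a light job of this chain. The hub is not crowded, and hence $|\Lambda(v)|\leq c$.

By Lemma \ref{lem:group}, fewer than $|V|/2$ groups are intact. Therefore $h>|V|/2$, and we may take $\gamma_0=1/(2+2B^2(c+1))$.
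\qed\end{proof}

\subsection{Adding the unavailability periods}
\begin{theorem}\label{thm:add}
For all positive integers $k$, $\id$, and $p$ there is an integer $T$ such that it is NP-hard to distinguish $\opt\leq T$ from $\opt\geq T+\id+p-1$ for instances of \esup{} with these values of $k$ and $\id$ and with sizes in $\{0,1,p-1,p\}$. Thus, unless P=NP, the smallest additive error achievable in polynomial time for integer sizes of at most $p$ is exactly $\id+p-1$.
\end{theorem}
\begin{proof}
Use the basic construction with $q=p-1$ and $c=q+\id$. Let $P=c(q+1)$, and let $K$ be a multiple of $k$ with $K\geq c+P$. Give each machine private jobs of size $1$ that complete its standard content to a total size of $P$. Then give it private jobs of size $0$ that complete the number of jobs to $K$. Let $T=P+D(K)$, and note that $D(K+1)=D(K)+\id$.

In the yes case use Lemma \ref{lem:yes}. The private jobs of a station all have size $0$, so a station with $c+1$ light jobs has load
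$$(c+1)q+D(K+1)=cq+(q+\id)+D(K)=T .$$
Every other machine has at most $K$ jobs of total size at most $P$, and thus load at most $T$.

In the no case, Lemma \ref{lem:no} shows that every schedule has a crowded machine. The load of this machine is at least $P+q+D(K+1)=T+\id+p-1$. The matching upper bound is Theorem \ref{thm:alg}b).
\qed\end{proof}

\section{A lower bound of $5/2$ on the approximation ratio for \esup}\label{sec:ratio}
\paragraph*{Overview.}
The instances of Theorem \ref{thm:add} have $T\geq p(\id+p-1)$, so they give no ratio above $2$. The reason is that a station must fit a downtime together with $c+1$ light jobs. We now separate the two sources of error, so that a downtime may fill a machine entirely.

We take one copy of a hard instance without downtimes for each vertex of a hypergraph from Lemma \ref{lem:hyper}. Jobs of size zero force the machines with a downtime to form vertex covers. In the yes case a few copies take all the downtimes, and their jobs move to a small reserve of spare machines. In the no case almost every machine has a downtime, and the reserve is too small to repair all copies. For the last step, the hard instance must stay hard after a few of its jobs are deleted.

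\subsection{Robust gaps for restricted assignment}
Let $T<T'$ be positive integers, and let $Z$ be a finite set of positive integers. We call $(T,T')$ a \emph{robust gap} for $Z$ if there is a constant $\gamma>0$ such that the following cases are NP-hard to distinguish for a restricted assignment instance with $m$ machines and sizes in $Z$.
\begin{description}
\item[Yes:] All jobs can be assigned with a total size of at most $T$ on every machine.
\item[No:] Every partial assignment with a total size of less than $T'$ on every machine leaves at least $\gamma m$ jobs unassigned.
\end{description}

\begin{lemma}\label{lem:robust}
For all integers $q\geq1$ and $T\geq q(q+1)$, the pair $(T,T+q)$ is a robust gap for $\{1,q,q+1\}$.
\end{lemma}
\begin{proof}
Use the basic construction with $c=q$. Give each machine private jobs of size $1$ that complete its standard content to a total size of $T$. Since $q+1$ light jobs have the same total size as $q$ heavy jobs, Lemma \ref{lem:yes} settles the yes case.

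In the no case, consider a partial assignment with all totals below $T+q$ that leaves $h$ jobs unassigned. At most $h$ machines miss a private job. Empty these machines, which unassigns at most $h(T+q)$ further jobs. Now no machine is crowded, because a crowded machine holding all its private jobs has a total size of at least $T+q$. By Lemma \ref{lem:no}, $h(1+T+q)\geq\gamma_0m$.
\qed\end{proof}

For $q=1$, a station chooses between one job of size $2$ and two jobs of size $1$, as the machines do in the reduction of \cite{LST}.

\subsection{Enlarging a robust gap by a full downtime}
\begin{lemma}\label{lem:lift}
Let $(T,T')$ be a robust gap for $Z$. There is an integer $k_0$ such that for every fixed $k\geq k_0$ and $\id\in[0,T]$, it is NP-hard to distinguish $\id\leq\opt\leq T$ from $\opt\geq T'+\id$ for instances of \esup{} with sizes in $Z\cup\{0\}$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the constant of the robust gap. Set $\delta=\gamma/(4(T+T'))$, take $\Delta$ from Lemma \ref{lem:hyper}, and let $k_0=\Delta(T\Delta+1)$, which is at least $T$. We apply both reductions to the same formula. This gives a restricted assignment instance $I$ with machine set $[m]$ and a hypergraph $(X,F)$, which are either both in the yes case or both in the no case.

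\paragraph*{Constructing the instance.}
There is a \emph{regular} machine $(x,i)$ for every $x\in X$ and $i\in[m]$, and there are $\lfloor\delta|X|\rfloor\cdot m$ \emph{spare} machines. The jobs are of three kinds.
\begin{enumerate}
\item For every $x\in X$ and every job $j$ of $I$ there is a \emph{main job} $(x,j)$ of size $p_j$. It is eligible for all spare machines, and for $(x,i)$ whenever $j$ is eligible for $i$ in $I$. The main jobs with first coordinate $x$ form \emph{copy} $x$.
\item Every regular machine has $k-T$ private jobs of size $0$.
\item For every $f\in F$ and $i\in[m]$ there are $T\Delta+1$ \emph{edge jobs} of size $0$. They are eligible for the machines $(x,i)$ with $x\in f$.
\end{enumerate}
The construction takes polynomial time. Given a schedule, call a regular machine \emph{interrupted} if it holds more than $k$ jobs, so that it has at least one downtime. A regular machine that is not interrupted holds at most $T$ edge jobs. Since $|f|\leq\Delta$, every schedule has the following property:
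\begin{equation}\label{eq:hit}
\text{for all } f\in F \text{ and } i\in[m], \text{ some machine } (x,i) \text{ with } x\in f \text{ is interrupted.}
\end{equation}
In particular, $\opt\geq\id$.

\paragraph*{The yes case.}
Let $C$ be a vertex cover with $|C|\leq\lfloor\delta|X|\rfloor$, and let $\sigma$ be a schedule of $I$ with all totals at most $T$. The sizes in $I$ are positive integers, so $\sigma$ puts at most $T$ jobs on each machine.

For $x\notin C$, schedule copy $x$ on the machines $(x,i)$ according to $\sigma$. For $x\in C$, schedule copy $x$ according to $\sigma$ on $m$ spare machines reserved for this copy. All these machines have at most $k$ jobs, including private ones, and hence load at most $T$.

Put the edge jobs of $f$ and $i$ on a machine $(x,i)$ with $x\in f\cap C$. A machine $(x,i)$ with $x\in C$ then has at most $k-T+\Delta(T\Delta+1)\leq2k$ jobs, all of size $0$. Its load is at most $\id\leq T$.

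\paragraph*{The no case.}
Assume that some schedule has makespan less than $T'+\id$. Then each machine holds fewer than $T+T'$ main jobs. By \eqref{eq:hit}, for each $i$ the vertices $x$ for which $(x,i)$ is not interrupted form an independent set. So at most $\delta|X|m$ regular machines are not interrupted.

Delete the main jobs that are on these machines or on spare machines. The number of deleted jobs is at most
$$2\delta|X|m\,(T+T')=\gamma m|X|/2 ,$$
so some copy $x$ loses fewer than $\gamma m$ jobs. Its remaining jobs are on interrupted machines $(x,i)$. Each of these machines is down for at least $\id$ time units, so its jobs have a total size of less than $T'$. We have found a partial assignment of $I$ with all totals below $T'$ and fewer than $\gamma m$ unassigned jobs, a contradiction.
\qed\end{proof}

With $\id=T$, the lemma turns any robust gap of ratio $\rho=T'/T$ into a lower bound of $1+\rho$ for \esup.

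\subsection{The resulting lower bounds}
\begin{theorem}\label{thm:main}
For all integers $p\geq2$ and $T\geq p(p-1)$ there is an integer $k_0$ such that for every fixed $k\geq k_0$ and $\id\in[0,T]$, it is NP-hard to distinguish $\opt\leq T$ from $\opt\geq T+\id+p-1$. This holds for \esup{} with sizes in $\{0,1,p-1,p\}$. It also holds for \rsup{} with these finite processing times when each job is eligible for at most two machines.
\end{theorem}
\begin{proof}
For \esup, combine Lemmas \ref{lem:robust} and \ref{lem:lift} with $q=p-1$.

For the last claim, we repeatedly replace a job $j$ whose set $M$ of eligible machines has at least three members. Pick distinct $i_1,i_2\in M$ and add a new machine $s$. Replace $j$ by three jobs that are eligible for $\{i_1,s\}$, for $\{i_2,s\}$, and for $(M\setminus\{i_1,i_2\})\cup\{s\}$, respectively. Each takes time $q$ on $s$ and the time of $j$ on its other machines. Give $s$ a set of $k-2$ private jobs, of which $T-2q$ take time $1$ and the rest take time $0$. This is possible since $0\leq T-2q\leq k-2$.

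With two of the three new jobs, $s$ has load $T$. So a schedule of makespan at most $T$ extends to the new instance, with one new job taking the place of $j$. With all three, $s$ has load $T+q+\id$. So in a schedule of smaller makespan one of them is not on $s$, and putting $j$ in its place gives a schedule of the old instance without increasing any load. Both cases are therefore preserved. Each original job is dealt with in $|M|-2$ replacements.
\qed\end{proof}

\begin{theorem}\label{thm:ratio}
Unless P=NP, the following statements hold for polynomial time algorithms for \esup.
\begin{enumerate}
\item No ratio below $5/2$ is achievable, even if all sizes are in $\{0,1,2\}$, $\id=2$, and $k$ is any sufficiently large constant. For these sizes, $5/2$ is achievable.
\item For every $\eps>0$, on the instances with $\pmax\leq\eps\opt$ a ratio of $2$ is not achievable, whereas $2+\eps$ is.
\end{enumerate}
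\end{theorem}
\begin{proof}
For a), Theorem \ref{thm:main} with $p=T=\id=2$ separates $\opt\leq2$ from $\opt\geq5$. For b), take $p=2$ and an integer $T=\id\geq\max\{2,2/\eps\}$. The instances of Lemma \ref{lem:lift} then have $\opt=T$ or $\opt\geq2T+1$, and in both cases $\pmax\leq\eps\opt$. The upper bounds are parts c) and a) of Theorem \ref{thm:alg}.
\qed\end{proof}

For comparison, without downtimes or with a hard cardinality bound, Lemma \ref{lem:st} gives ratios of $3/2$ and $1+\eps$ for these two classes.

\section{The integrality gap of the configuration linear program for \rsup}\label{sec:gap}
\paragraph*{Overview.}
The schemes of \cite{JL} are based on configurations. We show that on unrelated machines the configuration linear program cannot certify a ratio below $3$. Our example extends the gap instance of \cite{VW} by jobs of size zero that force a downtime on an overloaded machine.

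\subsubsection{The configuration linear program.}
Given $T>0$, a \emph{configuration} of machine $i$ is a job set $S$ whose load on $i$, including downtimes, is at most $T$. The program has a variable $y_{iS}\geq0$ for each machine and each of its configurations, and the constraints
$$\sum_S y_{iS}=1\ \text{ for every machine } i,\qquad \sum_i\sum_{S\ni j}y_{iS}=1\ \text{ for every job } j .$$
Its \emph{integrality gap} is the supremum of $\opt/T$ over all instances and all $T$ for which it is feasible.

\subsubsection{The instance.}
Let $r$ be a positive integer, and let $d=2r$, $\id=r$, and $k\geq d^{d-1}$. For every $(a,b)\in[d]^2$ there is a \emph{primary} machine $(a,b)$ with its own \emph{helper} machine. The jobs are as follows, and all processing times not listed are infinite.
\begin{enumerate}
\item Each primary machine has $r$ \emph{small} jobs, which take time $1$ on it and time $r$ on its helper.
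\item Each $a\in[d]$ has a \emph{large} job, which takes time $r$ on every machine $(a,b)$ with $b\in[d]$.
\item Each function $g:[d]\to[d]$ has a job $j_g$, which takes time $0$ on every machine $(a,g(a))$ with $a\in[d]$.
\item Each primary machine has $k-r$ private jobs and each helper has $k-1$ private jobs, all taking time $0$.
\end{enumerate}

\begin{lemma}\label{lem:example}
For this instance the program is feasible with $T=r$, while $\opt\geq3r-1$.
\end{lemma}
\begin{proof}
Each configuration below also contains the private jobs of its machine. A primary machine takes its $r$ small jobs with weight $1-1/r$, its large job with weight $1/d$, and all $d^{d-1}$ of its eligible jobs $j_g$ with weight $1/d$. The first two configurations have at most $k$ jobs and a total processing time of $r$. The third has at most $2k$ jobs and no processing time. A helper takes each of its $r$ small jobs separately with weight $1/r$, which gives $k$ jobs and load $r$. All loads are at most $r$, and every machine and every job has total weight $1$.

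Now consider a schedule. If a helper holds two small jobs, it has a downtime and its load is at least $3r$. Otherwise, every primary machine keeps at least $r-1$ small jobs. Let $(a,g(a))$ be the machine that holds the large job of $a$. The job $j_g$ is on one of these $d$ machines. That machine has at least $(k-r)+(r-1)+2=k+1$ jobs, so its load is at least $(r-1)+r+\id=3r-1$.
\qed\end{proof}

\begin{theorem}
The configuration linear program for \rsup{} has an integrality gap of exactly $3$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:example} gives the lower bound as $r$ grows. For the upper bound, let $y$ be feasible for $T$ and set $x_{ij}=\sum_{S\ni j}y_{iS}$. Let $\pi$ be the largest processing time and $\kappa$ the largest cardinality occurring in a configuration of positive weight. Then $(x,T)$ is feasible for $LP(\pi,\kappa)$, and both $\pi$ and $D(\kappa)$ are at most $T$. By Lemma \ref{lem:round}, $\opt\leq3T$.
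\qed\end{proof}

\end{document}
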